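# Analyzing posteriors by capacity: two-sided bounds under bounded likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the risk of a posterior distribution by a prior mass term plus the logarithm of a capacity. The capacity depends only on the prior, the loss, and the pairwise integrals $\int pp'/q$, where $q$ is the true density. For i.i.d. observations with likelihood ratios $p/q$ bounded above, it replaces the entropy term in a theorem of Kruijer and van der Vaart. If the ratios are also bounded away from zero, we prove matching lower bounds, for every prior and for every model, up to constant factors in the sample size and in the exponent. The main step is a converse to the second moment method for mixtures. In the Gaussian shift experiment this converse holds without boundedness conditions.

*AMS subject classifications:* 62G20, 62F15, 62G10.

*Keywords and phrases:* posterior contraction, capacity, second moment method, reverse hypercontractivity.

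## 1. Introduction

Let $\Pi$ be a prior on a set $\mathcal P$ of probability densities, and let $X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $q$. The *posterior distribution* is given by
$$d\Pi(p\mid X^n)\propto\prod_{i=1}^n p(X_i)\,d\Pi(p).$$
Bounds on its concentration near $q$ usually have two ingredients. The first is the prior mass condition
$$\Pi\big(p:KL(p,q)<\varepsilon^2\big)\ge e^{-cn\varepsilon^2},\qquad KL(p,q)=\int q\log(q/p)\,d\mu. \tag{1}$$
If the likelihood is raised to a power smaller than one, then nothing else is needed [20, 5]. For the true posterior, prior mass does not even ensure Hellinger consistency [3]. The second ingredient is therefore a bound on the complexity of the model.

Kruijer and van der Vaart [13, Theorem 3.2], building on [20], bound the posterior risk by the prior mass term plus the logarithm of a sum $\sum_kN_k\Pi(\mathcal P_k)^\delta$. Here the $\mathcal P_k$ partition the model and the $N_k$ are covering numbers. Related conditions appear in [7, 18, 8, 19, 12]. They are verified by cutting the model into pieces whose convex hulls are separated from $q$, and they are sufficient but not necessary. For particular priors they can be avoided; see [1] for a recent example. Barron [2] gave a necessary and sufficient condition for exponential decay of the posterior mass of a set. It asks for the existence of tests based on $X^n$, and leaves open which sets admit such tests.

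In this note we replace the covering numbers by a quantity that is also necessary, and that involves only pairs of densities of one observation. Its simplest version is the *energy* of a set $A\subset\mathcal P$,
$$\mathcal E_t(A)=\inf_\Lambda\log\iint e^{t\langle p,p'\rangle}\,d\Lambda(p)\,d\Lambda(p'),\qquad \langle p,p'\rangle=\int\frac{(p-q)(p'-q)}q\,d\mu, \tag{2}$$
where $\Lambda$ ranges over the probability measures on $A$. We show that if $p\le Mq$ on $A$, then every prior that satisfies (1) has
$$\mathrm E\,\Pi(A\mid X^n)\le\frac{(1+c)n\varepsilon^2+2}{\mathcal E_{n/(7M)}(A)}.$$
Conversely, suppose that also $p\ge q/M$ on $A$, and that the model contains a density at Hellinger distance of order $\varepsilon$ from $q$ inside the neighbourhood in (1). If $n\varepsilon^2$ is large and $\mathcal E_{4Mn}(A)$ is much smaller than $n\varepsilon^2$, then some prior that satisfies (1) has a posterior that concentrates on $A$ (Theorem 5.2).

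The main result, Theorem 4.2, is a risk bound for a general loss. It uses a *capacity*, which takes the prior weights into account as well. Under two-sided bounds on $p/q$, the capacity determines the expected log posterior mass of every set under every prior, up to constant factors in the sample size and in the exponents (Theorem 5.1). This gives an explicit necessary and sufficient condition for exponential decay (Corollary 5.1). On parts of an i.i.d. model where $p/q$ is unbounded we gain nothing, and there Theorem 4.2 retains the covering bound.

The double integral in (2) is familiar from the second moment method, which is used to show that a mixture *cannot* be tested against $q$ (see [10]). We prove the converse: if the second moment is large for every mixture over $A$, then $A$ can be tested from a constant multiple of the observations. We have not found this in the literature. Capacities are known to make the second moment method sharp for percolation on trees and for hitting probabilities of Markov chains [15, 4], by different arguments. Our tool is reverse hypercontractivity [6, 16], which was used for converses in information theory in [14].

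## 2. Information theory and capacity

In this section and the next, $X$ is a single observation with density $q$ relative to a σ-finite measure $\mu$. We write $\mathrm E$ and $\mathrm E_p$ for expectations under $q$ and $p$. The model carries a σ-field for which $(x,p)\mapsto p(x)$ is measurable. It may be indexed by a parameter, not necessarily in a one-to-one way. For a finite measure $\sigma$ on $\mathcal P$, let $\sigma_A$ be its restriction to $A$, and put
$$L_p=p/q,\qquad Z_\sigma=\int L_p(X)\,d\sigma(p).$$
The posterior is defined for any finite measure $\Pi$ with $Z_\Pi>0$ almost surely. We write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$, and $\rho_{1/2}(B,q)$ for the supremum of $\int\sqrt{pq}\,d\mu$ over all mixtures $p$ of elements of $B$.

The first lemma combines the information inequality, as used in [20, 13], with the square root device of [18].

**Lemma 2.1.** *If $\Pi$ is a finite measure and $g$ is measurable and bounded below, with $e^g\Pi$ finite, then*
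$$\mathrm E\int g\,d\Pi(p\mid X)\le-\mathrm E\log Z_\Pi+2\log\mathrm E\sqrt{Z_{e^g\Pi}}.$$
*Furthermore, $-\mathrm E\log Z_\Pi\le-\log\int e^{-KL(p,q)}d\Pi(p)$.*

*Proof.* By Jensen's inequality $\int g\,d\Pi(p\mid X)\le\log(Z_{e^g\Pi}/Z_\Pi)$, and $\mathrm E\log Z\le2\log\mathrm E\sqrt Z$ for any $Z\ge0$. This gives the first assertion.

For the second, suppose that $b=\int e^{-KL(p,q)}d\Pi(p)$ is positive, and let $\Lambda=b^{-1}e^{-KL(\cdot,q)}\Pi$. By Jensen's inequality,
$$\log Z_\Pi\ge\log b+\int\big(\log L_p(X)+KL(p,q)\big)\,d\Lambda(p).$$
The integral has mean zero. Fubini's theorem applies because $\int KL(p,q)\,d\Lambda(p)<\infty$ and $\mathrm E\log_+L_p\le1$. □

Call a pair $(U,V)$ of random elements *loosely coupled* if
$$\mathrm E\,\psi(U)\phi(V)\ge\Big(\mathrm E\sqrt{\psi(U)}\Big)^2\Big(\mathrm E\sqrt{\phi(V)}\Big)^2 \tag{3}$$
for all measurable $\psi,\phi\ge0$. The next lemma is a reverse hypercontractive inequality of the type studied in [16]. For the exponents in (3) it has a short proof.

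**Lemma 2.2.** *If the law of $(U,V)$ is at least one half times the product of its marginals, then $(U,V)$ is loosely coupled. If the pairs $(U_i,V_i)$, $i\le n$, are independent and loosely coupled, then so is the pair $((U_i)_{i\le n},(V_i)_{i\le n})$.*

*Proof.* We may assume that $\psi$ and $\phi$ are bounded, with $\mathrm E\psi(U)=\mathrm E\phi(V)=1$. The law of $(U,V)$ is the average of the product law and another law with the same marginals. Denote expectation under the latter by $\mathrm E'$. Put $a=\mathrm E\sqrt\psi$, $b=\mathrm E\sqrt\phi$ and $s=\mathrm E'\sqrt{\psi\phi}$. Then $(a+b)^2\le\mathrm E'(\sqrt\psi+\sqrt\phi)^2=2+2s$, and hence
$$a^2b^2\le\Big(\frac{1+s}2\Big)^2\le\frac{1+s^2}2\le\frac{1+\mathrm E'\psi\phi}2=\mathrm E\psi\phi.$$

For two independent pairs, first apply (3) to $(U_2,V_2)$, given $(U_1,V_1)$. Next apply it to $(U_1,V_1)$ and the functions $u\mapsto(\mathrm E\sqrt{\psi(u,U_2)})^2$ and $v\mapsto(\mathrm E\sqrt{\phi(v,V_2)})^2$. The general case follows by induction. □

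Let $k\ge0$ be a measurable kernel on $\mathcal P\times\mathcal P$, and let $\sigma$ be a finite measure. Call a measurable function $w\ge0$ *admissible* if
$$\iint f(p)w(p)\,k(p,p')\,w(p')f(p')\,d\sigma(p)\,d\sigma(p')\le\int f^2\,d\sigma \tag{4}$$
for every measurable $f\ge0$. Define the *capacity* of $\sigma$ by
$$C(\sigma,k)=\sup\Big\{\int w\,d\sigma:\ w\text{ admissible}\Big\}.$$

**Lemma 2.3.** *The capacity is nonincreasing in $k$. Furthermore:*

(i) *$C(\sigma,k)\le\sum_jC(\sigma_{B_j},k)$ for every countable measurable partition $(B_j)$.*

(ii) *$C(\sigma_A,k)^2\le\sigma(A)\big/\inf_\Lambda\iint k\,d\Lambda\,d\Lambda$, where $\Lambda$ ranges over the probability measures on $A$.*

*Proof.* Monotonicity is clear. By taking $f$ supported on $B_j$, we see that a function that is admissible for $\sigma$ is admissible for $\sigma_{B_j}$. This gives (i). For (ii) it suffices to consider bounded $w$. Take $f=1$ in (4), and $\Lambda$ proportional to $w\sigma_A$. □

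If $\sigma$ is discrete and $k$ vanishes off the diagonal, then $C(\sigma,k)=\sum_p\sqrt{\sigma\{p\}/k(p,p)}$. This is a sum of square roots of prior masses, as in [18]. A covering argument amounts to using (i), which discards all interaction between different pieces. The capacity retains this interaction.

## 3. General result

By Lemma 2.1 it suffices to control the affinity $\mathrm E\sqrt{Z_\sigma}$. The following theorem places it between two capacities.

**Theorem 3.1.** *Suppose that every $p\in\mathcal P$ is absolutely continuous relative to $q$, and let $\sigma$ be a finite measure.*

(i) *For $k_0(p,p')=\mathrm EL_pL_{p'}$ we have $C(\sigma,k_0)\le\mathrm E\sqrt{Z_\sigma}$.*

(ii) *Let $L_p^\circ\ge0$ be jointly measurable functions with $\mathrm EL_p^\circ\le1$, and let $k$ be a kernel. Suppose that for every $p$ there is a loosely coupled pair $(U,V)$, with marginal densities $q$ and $p$, such that*
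$$\mathrm E_p\big[\phi L^\circ_{p'}\big]\ge k(p,p')^2\;\mathrm E\big[L_{p'}(U)\phi(V)\big] \tag{5}$$
*for all $p'\in\mathcal P$ and all measurable $\phi\ge0$. Then*
$$\mathrm E\sqrt{Z_\sigma}\le C(\sigma,k)\qquad\text{and}\qquad\mathrm E\sqrt{Z_\sigma}\le\sqrt2\,C(\sigma,1+k).$$

*Proof.* Write $Z=Z_\sigma$ and $\phi=1_{Z>0}/Z$, both viewed as functions of the observation, and set
$$w_0(p)=\mathrm E_p\sqrt\phi.$$
For any function $F\ge0$ of the observation we have $\int\mathrm E_pF\,d\sigma(p)=\mathrm E\,ZF$. It follows that $Z>0$ almost surely under $p$, for $\sigma$-almost every $p$, and that
$$\int w_0\,d\sigma=\mathrm E\sqrt Z,\qquad\int w_0^2\,d\sigma\le\int\mathrm E_p\phi\,d\sigma(p)\le1. \tag{6}$$

(i). Let $w$ be admissible for $k_0$. Put $f(p)=w(p)\mathrm E_pZ^{1/4}$ and $f_N=f\wedge N$. By the Cauchy–Schwarz inequality and (4),
$$\int f_N^2\,d\sigma\le\mathrm E\Big[Z^{1/4}\int f_NwL_p\,d\sigma\Big]\le\big(\mathrm E\sqrt Z\big)^{1/2}\Big(\int f_N^2\,d\sigma\Big)^{1/2}.$$
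Letting $N\to\infty$ gives $\int f^2d\sigma\le\mathrm E\sqrt Z$. By Jensen's inequality $(\mathrm E_pZ^{1/4})^{-2}\le w_0(p)$, so that $w\le f\sqrt{w_0}$ almost everywhere. The Cauchy–Schwarz inequality and (6) now give $\int w\,d\sigma\le\mathrm E\sqrt Z$.

(ii). We show that $w_0$ is admissible for $k$. Take $f\ge0$ with $\int f^2d\sigma\le1$, and define
$$W=\int L_{p'}^\circ\,f^2(p')\,d\sigma(p'),\qquad W_p=\int k(p,p')^2L_{p'}\,f^2(p')\,d\sigma(p').$$
Since $Z\phi\le1$,
$$\int\mathrm E_p[\phi W]\,d\sigma(p)=\mathrm E[Z\phi W]\le\mathrm EW\le1. \tag{7}$$
Fix $p$. Integrate (5) relative to $f^2\sigma$, and then apply (3), to find that
$$\mathrm E_p[\phi W]\ge\mathrm E\big[W_p(U)\phi(V)\big]\ge w_0(p)^2\Big(\mathrm E\sqrt{W_p}\Big)^2.$$
By the Cauchy–Schwarz inequality, $\int k(p,p')f(p')L_{p'}\,d\sigma(p')\le\sqrt{W_pZ}$. Multiplying by $\sqrt\phi$ and taking expectations gives
$$\mathrm E\sqrt{W_p}\ge\int k(p,p')f(p')w_0(p')\,d\sigma(p').$$
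Substituting the last two displays in (7), we obtain
$$\int\Big[w_0(p)\int k(p,p')w_0(p')f(p')\,d\sigma(p')\Big]^2d\sigma(p)\le1.$$
One more application of the Cauchy–Schwarz inequality yields (4). In view of (6) this proves the first bound.

Also by (6), $(\int fw_0\,d\sigma)^2\le\int f^2d\sigma$. Hence $w_0/\sqrt2$ is admissible for $1+k$, which proves the second bound. □

The hypothesis of (ii) takes its simplest form in the Gaussian shift experiment. Here we use Borell's inequality [6]: if $U$ and $U'$ are jointly Gaussian standard normal vectors with $\mathrm EU'U^T=\varrho I$, then $\mathrm E\psi(U)\phi(U')\ge\|\psi\|_a\|\phi\|_b$ for all $\psi,\phi\ge0$, whenever $a,b\in(0,1)$ and $0\le\varrho\le\sqrt{(1-a)(1-b)}$.

**Corollary 3.1.** *Let $q$ and $p_\theta$ be the $N(0,I)$ and $N(\theta,I)$ densities on $\mathbb R^d$. For every $d$ and every finite measure $\sigma$ on $\mathbb R^d$,*
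$$C\big(\sigma,e^{\theta\cdot\theta'}\big)\le\mathrm E\sqrt{Z_\sigma}\le C\big(\sigma,e^{\theta\cdot\theta'/4}\big).$$
*The constant $1/4$ cannot be increased.*

*Proof.* We have $\mathrm EL_\theta L_{\theta'}=e^{\theta\cdot\theta'}$, which gives the lower bound.

Let $U$ and $\xi$ be independent standard normal vectors, and let $V=\theta+U/2+\sqrt3\,\xi/2$. This pair is loosely coupled, by Borell's inequality with $a=b=\varrho=1/2$. For $L^\circ_{\theta'}=L_{\theta'/2}$,
$$\mathrm E_\theta[\phi L^\circ_{\theta'}]=e^{\theta\cdot\theta'/2}\,\mathrm E\phi(\theta+\theta'/2+\xi)=e^{\theta\cdot\theta'/2}\,\mathrm E[L_{\theta'}(U)\phi(V)].$$
Thus (5) holds with $k=e^{\theta\cdot\theta'/4}$. For a unit mass at $\theta$, both sides of the upper bound equal $e^{-\|\theta\|^2/8}$. □

Together with Lemma 2.1 this bounds the posterior risk in Gaussian regression with fixed design and known variance, for an arbitrary prior.

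## 4. Independent experiments

From now on the observation is an i.i.d. sample $X^n$. The symbols $p$ and $q$ denote densities of one observation, and $Z_\sigma=\int\prod_i(p/q)(X_i)\,d\sigma(p)$. If $p,p'\le Mq$, then
$$\langle p,p'\rangle=\int\frac{pp'}q\,d\mu-1\in[-1,M-1].$$
We abbreviate $C_t(\sigma)=C(\sigma,e^{t\langle\cdot,\cdot\rangle})$.

For a finite measure $\nu$ on such densities and an integer $j\geq1$, the integral $\iint\langle p,p'\rangle^jd\nu\,d\nu$ is the squared $L_2(q^{\times j})$-norm of $\int(p/q-1)^{\otimes j}d\nu(p)$, and hence is nonnegative. Expanding the exponential, we see that
$$t\mapsto\iint e^{t\langle p,p'\rangle}d\nu\,d\nu\ \text{ is nondecreasing on }[0,\infty)\text{ and at least }\nu(\mathcal P)^2. \tag{8}$$
In particular $\mathcal E_t(A)\ge0$, and $C_t(\sigma)$ is nonincreasing in $t$. Lemma 2.3(ii) becomes
$$C_t(\sigma_A)^2\le\sigma(A)\,e^{-\mathcal E_t(A)}. \tag{9}$$

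**Theorem 4.1.** *If $\sigma$ is a finite measure on a set of densities with $p\le Mq$, then*
$$C_n(\sigma)\le\mathrm E\sqrt{Z_\sigma}\le\sqrt2\,C_{n/(7M)}(\sigma).$$

*Proof.* We apply Theorem 3.1 to the product densities. The lower bound follows because $k_0(p,p')=(1+\langle p,p'\rangle)^n\le e^{n\langle p,p'\rangle}$.

For the upper bound put $\kappa=1/(2M)$, and let
$$L^\circ_{p'}(x_1,\dots,x_n)=\prod_{i=1}^n\Big(1-\kappa+\kappa\frac{p'}q(x_i)\Big).$$
This has expectation one under $q$.

Fix $p$, and generate a pair as follows. Draw $U_1$ from $q$. With probability $\kappa(p/q)(U_1)$ set $V_1=U_1$, and otherwise draw $V_1$ independently from $p$. Then $V_1$ has density $\kappa p+(1-\kappa)p=p$. Since $\kappa p/q\le1/2$, the law of $(U_1,V_1)$ is at least one half times the product of its marginals. By Lemma 2.2, the pair $(U,V)$ formed from $n$ independent copies is loosely coupled.

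Let $p'$ be another density in the set, and write $s=\langle p,p'\rangle$. If $U_1$ is drawn from $p'$ instead of $q$, then $V_1$ has density
$$\kappa\frac{pp'}q+\big(1-\kappa(1+s)\big)p=pv,\qquad v=1-\kappa+\kappa\frac{p'}q-\kappa s.$$
Consequently
$$\mathrm E\big[L_{p'}(U)\phi(V)\big]=\mathrm E_p\Big[\phi(X^n)\prod_{i=1}^nv(X_i)\Big].$$
If $s\ge0$, then $0\le v\le3/2$, and therefore
$$1-\kappa+\kappa\frac{p'}q=v+\kappa s\ge v\Big(1+\frac s{3M}\Big)\ge v\,e^{2s/(7M)}.$$
The last step uses $\log(1+y)\ge6y/7$ for $0\le y\le1/3$. Taking the product over the observations shows that (5) holds with $k(p,p')=e^{ns/(7M)}1_{s\ge0}$. Since $1+k\ge e^{ns/(7M)}$ for every $s$, the second bound in Theorem 3.1(ii) gives the result. □

The order $n/M$ cannot be improved. Let $p$ equal $Mq$ on a set of $q$-probability $1/(2M-1)$ and $q/2$ elsewhere, and let $\sigma$ be a unit mass at $p$. Then $\mathrm E\sqrt{Z_\sigma}\ge2^{-n/2}$, whereas $C_t(\sigma)=e^{-t(M-1)/4}$.

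Le Cam's inequality [13, Lemma 4.1] states that the affinity between $q^{\times n}$ and any mixture of $n$-fold products from $A$ is at most $\rho_{1/2}(A,q)^n$. Theorem 4.1 gives a two-sided replacement: if $p\le Mq$ on $A$, then
$$\mathcal E_{n/(7M)}(A)-\log2\le-2\log\sup_\Lambda\mathrm E\sqrt{Z_\Lambda}\le\mathcal E_n(A),$$
where $\Lambda$ ranges over the probability measures on $A$. The left inequality follows from (9). The right one is the usual second moment bound $\mathrm E\sqrt Z\ge(\mathrm EZ^2)^{-1/2}$, valid for $\mathrm EZ=1$.

We can now state the main result.

**Theorem 4.2.** *Let $\mathcal P_0,B_1,B_2,\dots$ be a measurable partition of $\mathcal P$ such that $p\le Mq$ on $\mathcal P_0$. Let $\Pi$ be a finite measure, and let $g$ be measurable and bounded below, with $\sigma=e^g\Pi$ finite. Then*
$$\mathrm E\int g\,d\Pi(p\mid X^n)\le-\log\int e^{-nKL(p,q)}d\Pi(p)+2\log\Big[\sqrt2\,C_{n/(7M)}(\sigma_{\mathcal P_0})+\sum_{j\ge1}\sqrt{\sigma(B_j)}\,\rho_{1/2}(B_j,q)^n\Big].$$
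*In particular, if $p\le Mq$ on the whole model, then the second term can be taken equal to $2\log C_{n/(7M)}(e^g\Pi)+\log2$.*

*Proof.* Apply Lemma 2.1 to the product densities, and use $\sqrt{Z_\sigma}\le\sqrt{Z_{\sigma_{\mathcal P_0}}}+\sum_j\sqrt{Z_{\sigma_{B_j}}}$. Bound the expectation of the first term by Theorem 4.1, and those of the other terms by Le Cam's inequality. □

Under (1) the first term on the right is at most $(1+c)n\varepsilon^2$.

The choice $\mathcal P_0=\emptyset$ returns the entropy bound. To see this, let $n\varepsilon^2\ge1$ and let $(\mathcal P_k)_{k\geq 1}$ partition the model. Suppose that every shell $\{p\in\mathcal P_k:i\varepsilon\le h(p,q)<(i+1)\varepsilon\}$, $i\ge1$, can be covered by $N_k$ measurable sets $B$ with $\rho_{1/2}(B,q)\le e^{-i^2\varepsilon^2/4}$. Taking $g=nh^2(\cdot,q)/16$ and summing over the shells gives
$$\frac1{16}\mathrm E\int h^2(p,q)\,d\Pi(p\mid X^n)\le(1+c)\varepsilon^2+\frac2n\log\Big[e^{n\varepsilon^2/32}+3\sum_kN_k\sqrt{\Pi(\mathcal P_k)}\Big].$$
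This is the i.i.d. form of Theorem 3.2 of [13], with exponent $1/2$ on the prior masses.

Using the capacity in place of a covering costs at most a constant factor in the sample size. Indeed, if $\Lambda$ has mean $\bar p$, then by Jensen's inequality and the second moment bound,
$$\iint e^{t\langle p,p'\rangle}d\Lambda\,d\Lambda\ge e^{t\langle\bar p,\bar p\rangle}\ge\big(1+\langle\bar p,\bar p\rangle\big)^t\ge\Big(\int\sqrt{\bar pq}\,d\mu\Big)^{-2t}.$$
By Lemma 2.3 it follows that $C_t(\sigma)\le\sum_j\sqrt{\sigma(B_j)}\,\rho_{1/2}(B_j,q)^t$ for every countable partition. Example 5.1 below shows that the capacity can give a polynomially faster rate than the entropy.

**Corollary 4.1.** *If $p\le Mq$ on the measurable set $A$, and the prior satisfies (1), then*
$$\mathrm E\,\Pi(A\mid X^n)\le\frac{(1+c)n\varepsilon^2+2}{\mathcal E_{n/(7M)}(A)}.$$

*Proof.* Take $\mathcal P_0=A$, $B_1=\mathcal P\setminus A$ and $g=\mathcal E_{n/(7M)}(A)1_A$. By (9) the expression in square brackets in Theorem 4.2 is at most $\sqrt2+1$, and $2\log(\sqrt2+1)<2$. □

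## 5. Converse results

A large affinity may be due to a rare event. To show that the posterior typically charges a set, we need a lower bound on $\mathrm E\log Z$. We obtain it by coupling two independent draws from the posterior, a method borrowed from the theory of spin glasses at high temperature [9].

**Lemma 5.1.** *If $\Lambda$ is a probability measure on a set of densities with $q/M\le p\le Mq$, then*
$$-\mathrm E\log Z_\Lambda\le\frac12\log\iint e^{4Mn\langle p,p'\rangle}d\Lambda(p)\,d\Lambda(p').$$

*Proof.* Put $T=4Mn$, and denote the logarithm on the right by $s$. For the first $j$ observations, let $L_{p,j}$ be the likelihood ratio, $Z_j=\int L_{p,j}\,d\Lambda(p)$, $\Lambda_j$ the posterior, and $\hat p_j$ its mean. Set
$$D_j=-\mathrm E\log Z_j,\qquad x_j=\mathrm E\iint\langle p,p'\rangle\,d\Lambda_j\,d\Lambda_j=\mathrm E\langle\hat p_j,\hat p_j\rangle.$$
We have $Z_{j+1}/Z_j=(\hat p_j/q)(X_{j+1})$ and $\hat p_j\ge q/M$. Hence
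$$D_{j+1}-D_j=\mathrm E\,KL(\hat p_j,q)\le\mathrm E\int\frac{(q-\hat p_j)^2}{\hat p_j}\,d\mu\le Mx_j.$$
By Jensen's inequality under $\Lambda_j\times\Lambda_j$,
$$(T-j)\iint\langle p,p'\rangle\,d\Lambda_j\,d\Lambda_j\le\log\iint e^{(T-j)\langle p,p'\rangle}L_{p,j}L_{p',j}\,d\Lambda\,d\Lambda-2\log Z_j.$$
Take expectations and move the expectation inside the first logarithm. Since $\mathrm EL_{p,j}L_{p',j}\le e^{j\langle p,p'\rangle}$, this gives $(T-j)x_j\le s+2D_j$.

For $j<n$ we have $T-j\ge3Mn$, and hence
$$s+2D_{j+1}\le\Big(1+\frac2{3n}\Big)(s+2D_j).$$
As $D_0=0$ and $s\geq0$, it follows that $s+2D_n\le e^{2/3}s\le2s$. □

Write $S_t(\sigma)=-2\log C_t(\sigma)$.

**Theorem 5.1.** *If $\sigma$ is a nonzero measure of total mass at most one on a set of densities with $q/M\le p\le Mq$, then*
$$S_{n/(7M)}(\sigma)-\log2\le-\mathrm E\log Z_\sigma\le2S_{4Mn}(\sigma)+\log16. \tag{10}$$
*Consequently, if these bounds on $p/q$ hold on $\mathcal P$, then for every prior $\Pi$ and every $A$ with $\Pi(A)>0$,*
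$$S_{n/(7M)}(\Pi)-2S_{4Mn}(\Pi_A)-4\le\mathrm E\log\Pi(A\mid X^n)\le2S_{4Mn}(\Pi)-S_{n/(7M)}(\Pi_A)+4.$$

*Proof.* The left inequality in (10) follows from Theorem 4.1 and $\mathrm E\log Z\le2\log\mathrm E\sqrt Z$.

For the right inequality, let $w$ be admissible for the kernel $k=e^{4Mn\langle\cdot,\cdot\rangle}$, with $a=\int w\,d\sigma>0$. By (9), $a$ is finite. For $f=w\wedge N$, relations (8) and (4) give
$$\Big(\int fw\,d\sigma\Big)^2\le\int f^2d\sigma\le\int fw\,d\sigma.$$
Letting $N\to\infty$ shows that $\int w^2d\sigma\le1$.

Let $B=\{w\ge a/2\}$. Since $\sigma$ has mass at most one,
$$\frac a2\le\int_Bw\,d\sigma\le\sqrt{\sigma(B)}.$$
The choice $f=1_B/w$ in (4) gives $\iint_{B\times B}k\,d\sigma\,d\sigma\le4\sigma(B)/a^2$. Thus $\Lambda=\sigma_B/\sigma(B)$ satisfies $\iint k\,d\Lambda\,d\Lambda\le16/a^4$. Because $Z_\sigma\ge\sigma(B)Z_\Lambda$, Lemma 5.1 yields
$$-\mathrm E\log Z_\sigma\le\log\frac4{a^2}+\frac12\log\frac{16}{a^4}=\log16-4\log a.$$
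Taking the supremum over $w$ proves (10). The last assertion follows from $\Pi(A\mid X^n)=Z_{\Pi_A}/Z_\Pi$ and $\log32<4$. □

For a fixed prior and exponential decay, the constants play no role.

**Corollary 5.1.** *Suppose that $\Pi(p:KL(p,q)<\eta)>0$ for every $\eta>0$, and that $q/M\le p\le Mq$ on the measurable set $A$. Then*
$$\limsup_{n\to\infty}\frac1n\log\Pi(A\mid X^n)<0\ \text{ almost surely}\quad\Longleftrightarrow\quad\limsup_{t\to\infty}\frac1t\log C_t(\Pi_A)<0.$$

*Proof.* We may assume that $\Pi(A)>0$. Suppose that the right side holds. By Theorem 4.1, Markov's inequality and the Borel–Cantelli lemma, $Z_{\Pi_A}$ tends to zero exponentially fast, almost surely. The condition on the prior implies that $\liminf n^{-1}\log Z_\Pi\ge0$ almost surely [17, 3]. This gives the left side.

Now suppose that the left side holds. The nonnegative supermartingale $Z_\Pi$ is almost surely bounded. Hence there is $b>0$ such that $Z_{\Pi_A}\le e^{-bn}$ with probability at least $1/2$, for all large $n$. Since $\mathrm E\log_+Z_{\Pi_A}\le1$, we get $-\mathrm E\log Z_{\Pi_A}\ge bn/2-1$. By (10), $S_{4Mn}(\Pi_A)\ge bn/4-2$ for large $n$. The right side follows, because $S_t$ is nondecreasing in $t$. □

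The next theorem is the converse of Corollary 4.1. It applies to each given set $A$.

**Theorem 5.2.** *Suppose that $q/M\le p\le Mq$ on the nonempty set $A$, and let $p_0$ be any density with $h(p_0,q)>0$. There is a prior on $A\cup\{p_0\}$ that gives mass at least $1/2$ to $p_0$ and satisfies*
$$\mathrm E\,\Pi(A\mid X^n)\ge1-\frac{\mathcal E_{4Mn}(A)/2+2}{nh^2(p_0,q)}.$$

*Proof.* We may assume that $p_0\notin A$. Choose $\Lambda$ within $1$ of the infimum that defines $\mathcal E_{4Mn}(A)$, and let $\Pi=(\Lambda+\delta_{p_0})/2$. By Lemma 5.1,
$$-\mathrm E\log Z_\Pi\le\log2+\frac{\mathcal E_{4Mn}(A)+1}2.$$
Let $b=nh^2(p_0,q)$, and let $g$ equal $b$ at $p_0$ and $0$ on $A$. Then
$$\mathrm E\sqrt{Z_{e^g\Pi}}\le\frac{1+e^{b/2}\big(1-h^2(p_0,q)/2\big)^n}{\sqrt2}\le\sqrt2.$$
Lemma 2.1 gives $b\,\mathrm E\,\Pi(\{p_0\}\mid X^n)\le\mathcal E_{4Mn}(A)/2+1/2+2\log2$, and $1/2+2\log2<2$. □

The logarithm in (2) is convex in $t$ and vanishes at $t=0$. Hence $\mathcal E_{Kt}(A)\ge K\mathcal E_t(A)$ for $K\ge1$. For $n\varepsilon^2\ge1$ and $q/M\le p\le Mq$ on $A$, Corollary 4.1 and Theorem 5.2 therefore give the following two statements.

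1. If $\mathcal E_{n/(7MK)}(A)\ge n\varepsilon^2$, then every prior that satisfies (1) has $\mathrm E\,\Pi(A\mid X^n)\le(3+c)/K$.
2. If $\mathcal E_{4MKn}(A)\le n\varepsilon^2$, and the model contains $p_0$ with $KL(p_0,q)<\varepsilon^2$ and $h^2(p_0,q)\ge\eta\varepsilon^2$, then some prior that satisfies (1) with $c=1$ has
$$\mathrm E\,\Pi(A\mid X^n)\ge1-\frac1{2\eta K}-\frac2{\eta n\varepsilon^2}.$$

Thus, up to constant factors in $t$, the equation $\mathcal E_t(\{p:h(p,q)\ge r\})=n\varepsilon^2$ at $t\asymp n$ identifies the contraction rate $r$ that (1) guarantees in the given model.

**Example 5.1.** Let $q$ be uniform on $[0,1]$, and split $[0,1]$ into $J$ equal intervals. On the $j$th interval take $N$ orthogonal functions $e_{j,1},\dots,e_{j,N}$ with values $\pm1$ and mean zero, and extend them by zero. Consider the densities
$$p=1+r\sum_{j=1}^J\xi_je_{j,i_j},\qquad 0\le r\le\tfrac12,\quad\xi_j=\pm1,\quad1\le i_j\le N.$$
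Here $M=2$ and $r/2\le h(p,q)\le r$. Let $A_r$ consist of the densities with amplitude at least $r$.

The double integral in (2) is convex in $\Lambda$. It is also invariant under sign changes and under permutations of the functions within each interval. It is therefore minimal when the $\xi_j$ and $i_j$ are independent and uniform given the amplitude. For such $\Lambda$ it is an increasing function of the two amplitudes. This gives
$$\mathcal E_t(A_r)=J\log\Big(1+\frac{\cosh(tr^2/J)-1}N\Big).$$

For $\varepsilon\le1/2$, a density of amplitude $\varepsilon$ can serve as $p_0$, with $\eta=1/4$. Suppose that $n\varepsilon^2\to\infty$ and $n\varepsilon^2\le J$. By statements 1 and 2, the exact rate guaranteed by (1) is given by
$$nr^2\asymp J\log\Big(1+\sqrt{Nn\varepsilon^2/J}\Big),$$
provided that this $r$ tends to zero. The local Hellinger entropy is of order $J\log(2N)$, so that Corollary 4.1 of [13] gives only $nr^2\lesssim J\log(2N)$. The ratio of the two is polynomially large in $n$ if $J/(Nn\varepsilon^2)$ is. In a model as symmetric as this one, tests could also be built by hand, along the lines of [10]. Theorem 4.2 requires neither symmetry nor such a construction.

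## 6. Pseudo posteriors and misspecification

Since Theorem 4.2 allows any finite measure as a prior, it also applies to the pseudo posteriors
$$d\Pi_\rho(p\mid X^n)\propto\prod_{i=1}^np^\rho(X_i)\,d\Pi(p),\qquad\rho>0,$$
whether or not $q$ is close to the model. Let $\tilde q$ be a reference density that is positive where $q$ is, and define
$$\ell_p=(p/\tilde q)^\rho,\qquad m(p)=\int\ell_p\,q\,d\mu,\qquad p^*=\ell_p\,q/m(p).$$
Let $C_t^*$ be the capacity for the kernel $e^{t\langle p^*,p'^*\rangle}$.

**Theorem 6.1.** *Suppose that $m$ is positive and bounded, and that $\ell_p\le Mm(p)$ for every $p$. If $g$ is measurable and bounded below, and $\sigma=e^gm^n\Pi$ is finite, then*
$$\mathrm E\int g\,d\Pi_\rho(p\mid X^n)\le-\log\int\exp\Big(-n\rho\int q\log\frac{\tilde q}p\,d\mu\Big)d\Pi(p)+2\log C^*_{n/(7M)}(\sigma)+\log2.$$
*If in addition $m\le1$ and $\ell_p\ge m(p)/M$ for every $p$, then for every $A$ with $\Pi(A)>0$ the two bounds in (10), computed with $C^*_t(m^n\Pi_A)$, hold for $-\mathrm E\log\int_A\prod_i\ell_p(X_i)\,d\Pi(p)$.*

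*Proof.* We have $\prod_i\ell_p(X_i)=m(p)^n\prod_i(p^*/q)(X_i)$. Hence $\Pi_\rho(\cdot\mid X^n)$ is the true posterior in the model $(p^*:p\in\mathcal P)$ under the finite measure $m^n\Pi$. Furthermore,
$$KL(p^*,q)=\log m(p)+\rho\int q\log(\tilde q/p)\,d\mu.$$
Apply Theorems 4.2 and 5.1. □

For $\rho<1$, the choice $g=-n\log m$ gives the case $\gamma=0$ of Theorem 5.1 in [13], with the additional term $2\log C^*_{n/(7M)}(\Pi)+\log2$. This term is at most $\log2$, and it is negative when the capacity of the prior is small.

The condition $m\le1$ holds for $\rho\le1$ if $\tilde q=q$. It also holds for $\rho\le1$ if the model is convex and $\tilde q$ attains a finite minimum of the Kullback–Leibler divergence over the model [11]. When $m$ exceeds one, as it typically does for $\rho>1$, the upper bound remains valid, but we make no claim that it is sharp.
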